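\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\providecommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\Gra}{\mathcal{G}}
\DeclareMathOperator{\D}{\mathcal{D}}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks
\title[Minty's theorem in separable Hadamard spaces]
{Minty's theorem for everywhere defined monotone vector fields
in separable Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
 We prove that every maximal monotone vector field with full domain
 on a separable Hadamard space satisfies the surjectivity condition,
 and that this is false without separability. This settles a question
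 of Pischke. On the way, we show that monotonicity alone forces
 a Jensen inequality at every point of such a space.
\end{abstract}
\maketitle

\section{Introduction}

Let $A\colon H\to 2^H$ be a monotone operator in a real Hilbert space $H$.
Much of the theory of the inclusion $0\in Au$ rests on the
possibility of finding $z\in H$ with
\begin{align}\label{eq:intro}
 \frac{1}{\lambda}(x-z)\in Az
\end{align}
for given $x\in H$ and $\lambda>0$. Each step of the proximal point
method~\cite{Rock} is a problem of this form. Minty~\cite{Minty} proved
that~\eqref{eq:intro} is always solvable if and only if $A$ is maximal.

On finite dimensional Hadamard manifolds, the corresponding result for
monotone vector fields with full domain is due to Li, L\'opez, and
Mart\'{\i}n-M\'arquez~\cite{LLM}; see also~\cite{LLMW}.
In general Hadamard spaces, Jost~\cite{Jost} and Mayer~\cite{Mayer}
constructed resolvents of convex functions by minimization.

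In 2021, Chaipunya, Kohsaka, and Kumam~\cite{CKK} defined monotone vector
fields on $\CAT(0)$ spaces. They called the solvability of the analogue
of~\eqref{eq:intro} the surjectivity condition and showed that it implies
maximality. Chaipunya and Kohsaka~\cite{CK} then proved existence and
convergence theorems for three proximal methods. All of these theorems
assume the surjectivity condition, which is verified in~\cite{CK} for
subdifferentials. Whether it follows from maximality has been open
since~\cite{CKK}. Pischke~\cite[Question~4.2]{Pischke} asked
this for vector fields whose domain is the whole Hadamard space.

Recently, Chaipunya~\cite{Chai} gave an affirmative answer for three
rays glued at a point, and for proper Hilbert--Hadamard spaces in which
all half-spaces are convex. Here an Hadamard space is called a
Hilbert--Hadamard space~\cite{GWY} if each of its tangent spaces embeds
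isometrically into a Hilbert space. The counterexamples in~\cite{Chai}
concern two different notions of monotonicity, based on dual spaces,
and the question for vector fields is left open there.

In this paper we settle the question by proving the following.
\begin{enumerate}
 \item[(i)] In every separable Hadamard space, and in every
 Hilbert--Hadamard space, a maximal monotone vector field with full
 domain satisfies the surjectivity condition. It is enough that the domain
 be closed and convex (Theorem~\ref{thm:main}).
 \item[(ii)] The assertion for full domains fails in a nonseparable
 Hadamard space. In separable spaces, it is not enough that the domain
 contain a dense open set (Theorem~\ref{thm:counter}).
\end{enumerate}
No local compactness, extendability of geodesics, or lower curvature bound
is required in~(i), and the vector field need not be locally bounded.

The main difficulty is that the scalar product of a tangent space is only
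superadditive, whereas the classical argument needs the opposite
inequality at barycenters. We show in Section~\ref{sec:jensen} that a
failure of the required inequality at one point spreads to whole
Lipschitz surfaces, along which the scalar product is nearly additive by
Rademacher's theorem. Repeating this at smaller and smaller scales, we reach
a point at which the vector field can take no value.
The second difficulty, the lack of compactness, is treated in
Section~\ref{sec:main}.

\section{Preliminaries}

Throughout, $(X,\rho)$ is an Hadamard space, that is, a complete $\CAT(0)$
space; see~\cite{BH}. We write $(1-\eps)x\oplus\eps y$ for the point of
the segment $[x,y]$ at distance $\eps\rho(x,y)$ from $x$.

We follow the notation of~\cite{CK}. Thus $\gamma_{p,x}$ is the tangent
vector at $p$ which points to $x$ and has length $\rho(p,x)$, and the
tangent space $T_pX$ consists of the vectors $\alpha\gamma_{p,x}$ with
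$\alpha\geq0$ and $x\in X$. Its scalar product and metric are given by
\[
 g_p(v,w)=\abs{v}\abs{w}\cos\angle_p(v,w),\qquad
 d_p(v,w)^2=\abs{v}^2+\abs{w}^2-2g_p(v,w),
\]
where $\abs{v}$ is the length of $v$ and $\angle_p$ is the Alexandrov angle.
The completion $\Tb_pX$ of $T_pX$ is a Euclidean cone and an Hadamard
space~\cite[Theorem~II.3.19]{BH}. For $v,w\in\Tb_pX$, let $v+w$ be twice
the midpoint of $v$ and $w$. This operation is continuous, but need not be
associative. The following facts are known.

\begin{lemma}\label{lem:g}
 Let $p,x,y\in X$ and $u,v,w\in\Tb_pX$. Then the following hold.
 \begin{enumerate}
  \item[(i)] $2g_p(\gamma_{p,x},\gamma_{p,y})\geq
  \rho(p,x)^2+\rho(p,y)^2-\rho(x,y)^2$, or equivalently,
  $d_p(\gamma_{p,x},\gamma_{p,y})\leq\rho(x,y)$;
  \item[(ii)] the convex function
  $\eps\mapsto\rho((1-\eps)p\oplus\eps y,x)^2$ has right derivative
  $-2g_p(\gamma_{p,x},\gamma_{p,y})$ at $0$;
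  \item[(iii)] $z\mapsto g_z(\gamma_{z,x},\gamma_{z,y})$ is lower
  semicontinuous on $X$;
  \item[(iv)] $\abs{g_p(u,v)-g_p(u,w)}\leq\abs{u}\,d_p(v,w)$;
  \item[(v)] $g_p(u,v+w)\geq g_p(u,v)+g_p(u,w)$, with equality if $u$ is
  one of $v$, $w$, and $v+w$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 For~(i) and~(ii), see~\cite[Lemmas~3.4 and~3.6]{CK}. By~(ii), the
 function in~(iii) is a supremum of difference quotients which are continuous
 in $z$. If $\abs{u}=1$, then $g_p(u,\cdot)$ is the limit of the
 $1$-Lipschitz functions $\alpha-d_p(\alpha u,\cdot)$ as $\alpha\to\infty$.
 These functions are also concave, which gives~(iv) and the inequality
 in~(v). The equalities hold because $v$ and $w$ span a flat,
 possibly degenerate, sector of the cone.
\end{proof}

By~(i), if $Q$ is dense in $X$, then the vectors $\alpha\gamma_{p,q}$ with
$\alpha\geq0$ and $q\in Q$ are dense in $\Tb_pX$. Adding two instances
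of~(i), we also get
\begin{align}\label{eq:strong}
 g_y(\gamma_{y,x},\gamma_{y,z})+g_z(\gamma_{z,x},\gamma_{z,y})
 \geq\rho(y,z)^2\qquad(x,y,z\in X).
\end{align}

A vector field $A$ on $X$ assigns a set $Ax\subset\Tb_xX$ to each $x\in X$.
Its domain, graph, and zero set are $\D(A)=\{x:Ax\neq\emptyset\}$,
$\Gra(A)=\{(x,x^*):x^*\in Ax\}$, and $\Zer(A)=\{x:0_x\in Ax\}$.
A pair $(z,z^*)$ with $z^*\in\Tb_zX$ is monotonically related to $A$ if
\[
 g_z(z^*,\gamma_{z,p})+g_p(p^*,\gamma_{p,z})\leq0
\]
for all $(p,p^*)\in\Gra(A)$. The field $A$ is monotone if every pair in
$\Gra(A)$ has this property. A monotone vector field $A$ is said to
\begin{itemize}
 \item be maximal if $\Gra(A)$ contains every pair $(z,z^*)$ with
 $z^*\in T_zX$ which is monotonically related to $A$;
 \item satisfy the surjectivity condition if for all $x\in X$ and
 $\lambda>0$ there is $z\in X$ with $\lambda^{-1}\gamma_{z,x}\in Az$.
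\end{itemize}
Vector fields take values in the spaces $T_xX$ in~\cite{CK,CKK} and in their
completions in~\cite{Chai,Pischke}. A monotone vector field with no proper
monotone extension in either convention is maximal in the above sense, so
our results cover both.

Suppose that $A$ is monotone and satisfies the surjectivity condition. Then
so does the field $x\mapsto Ax\cap T_xX$, to which the results
of~\cite{CK} apply. In particular, by~\cite[Lemma~4.1]{CK}, the point
$z=J_\lambda x$ above is unique, and the resolvent $J_\lambda$ is a
nonexpansive mapping with fixed point set $\Zer(A)$. Hence $\Zer(A)$ is convex.

Let $\Sigma_n=\{t\in[0,1]^{n+1}:t_0+\dots+t_n=1\}$. For $t\in\Sigma_n$ and
$p_0,\dots,p_n\in X$, the barycenter $b(t;p_0,\dots,p_n)$ is the unique
minimizer of $f=\sum_it_i\rho(\cdot,p_i)^2$.

\begin{lemma}[{\cite[Sections~4 and~6]{Sturm}}]\label{lem:bar}
 The point $z=b(t;p_0,\dots,p_n)$ belongs to every closed convex set
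 containing $p_0,\dots,p_n$, and $f(y)\geq f(z)+\rho(y,z)^2$ for all $y\in X$.
 If $z'=b(t';p'_0,\dots,p'_n)$, then
 \[
  \rho(z,z')\leq\sum_it_i\rho(p_i,p_i')
  +\max_{i,j}\rho(p'_i,p'_j)\sum_i\abs{t_i-t_i'}.
 \]
\end{lemma}

\begin{lemma}[\cite{KKM}]\label{lem:KKM}
 Let $M_0,\dots,M_n$ be closed subsets of $\Sigma_n$. If each $t\in\Sigma_n$
 belongs to $M_i$ for some $i$ with $t_i>0$, then
 $\bigcap_iM_i\neq\emptyset$.
\end{lemma}

We also use three standard facts on a bounded open set $\Omega\subset\R^n$.
A set is called non-null if it has positive Lebesgue outer measure; it need
not be measurable.
\begin{enumerate}
 \item[(M1)] Lipschitz functions on $\Omega$ are differentiable almost
 everywhere. If functions with a common Lipschitz constant converge
 pointwise, then their gradients converge weakly$^*$ in $L^\infty$ to the
 gradient of the limit.
 \item[(M2)] Each $K\subset\Omega$ has a measurable hull $\tilde K\supset K$,
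 which can be chosen inside any measurable set containing $K$. Every measurable
 non-null subset of $\tilde K$ meets $K$ in a non-null set.
 \item[(M3)] For all $s\in K$ outside a null set, every neighborhood of $s$
 meets $K$ in a non-null set.
\end{enumerate}

\section{Barycenters and Lipschitz mappings}

In this section, we examine how a barycenter moves with its weights.
The use of the mapping $t\mapsto b(t;p_0,\dots,p_n)$ as a substitute for an
affine simplex goes back to Kleiner~\cite{Kleiner}.

\begin{lemma}\label{lem:speed}
 Let $z=b(t;p_0,\dots,p_n)$. Then the following hold.
 \begin{enumerate}
  \item[(i)] $\sum_it_ig_z(v,\gamma_{z,p_i})\leq0$ for all $v\in\Tb_zX$;
  \item[(ii)] if $\delta_i$ is the $i$-th vertex of $\Sigma_n$,
  $\eps\in[0,1]$, and $z'=b((1-\eps)t+\eps\delta_i;p_0,\dots,p_n)$,
  then $\rho(z,z')\leq\eps\rho(z,p_i)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
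 The part~(i) follows from Lemma~\ref{lem:g}~(ii) and density.
 For~(ii), put $l=\rho(z,z')$. Applying the first inequality in
 Lemma~\ref{lem:bar} to both barycenters, we have
 \[
  l^2+(1-\eps)l^2\leq\eps\bigl(\rho(z,p_i)^2-\rho(z',p_i)^2\bigr)
  \leq\eps\bigl(2l\rho(z,p_i)-l^2\bigr),
 \]
 and hence $l\leq\eps\rho(z,p_i)$.
\end{proof}

For $r=(r_1,r_2)\in(0,\infty)^2$ and small $h>0$, we put
\[
 t^h(r)=(1-hr_1-hr_2,\,hr_1,\,hr_2)\in\Sigma_2.
\]

\begin{lemma}\label{lem:blowup}
 Let $y,p_1,p_2\in X$, $r\in(0,\infty)^2$, $v_i=\gamma_{y,p_i}$,
 $v=r_1v_1+r_2v_2$, and $z_h=b(t^h(r);y,p_1,p_2)$. Then, as $h\to+0$, we have
 $h^{-1}\gamma_{y,z_h}\to v$ and
 \[
  \frac{\rho(z_h,y)^2}{h^2}\to\sum_{i,j=1}^2r_ir_jg_y(v_i,v_j),\qquad
  \frac{\rho(z_h,p_i)^2-\rho(y,p_i)^2}{h}\to-2\sum_{j=1}^2r_jg_y(v_i,v_j).
 \]
\end{lemma}

\begin{proof}
 For $z\in X$, put $w=h^{-1}\gamma_{y,z}$ and define $a_1,a_2$ by
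 \[
  \frac{\rho(z,p_i)^2-\rho(y,p_i)^2}{h}=h\abs{w}^2-2g_y(w,v_i)+a_i.
 \]
 Then $a_i\geq0$ by Lemma~\ref{lem:g}~(i). Up to an additive constant and
 the factor $h^2$, the function minimized by $z_h$ is
 \[
  G_h(z)=\abs{w}^2-2\sum_ir_ig_y(w,v_i)+\sum_ir_ia_i,
 \]
 and Lemma~\ref{lem:g}~(v) gives
 \begin{align}\label{eq:G}
  G_h(z)\geq d_y(w,v)^2-\abs{v}^2+\sum_ir_ia_i.
 \end{align}
 If $z=(1-\alpha h)y\oplus\alpha hq$ with fixed $\alpha\geq0$ and $q\in X$,
 then $w=\alpha\gamma_{y,q}$, and $a_i\to0$ by Lemma~\ref{lem:g}~(ii).
 Such vectors $w$ approximate $v$, and $\sum_ir_ig_y(v,v_i)=\abs{v}^2$.
 Therefore $\limsup_{h\to+0}G_h(z_h)\leq-\abs{v}^2$. By~\eqref{eq:G}, for $z=z_h$
 we have $w\to v$ and $a_i\to0$. The equalities in Lemma~\ref{lem:g}~(v) now
 yield the stated limits.
\end{proof}

Let $\Omega\subset\R^n$ be a bounded open set and $\Gamma\colon\Omega\to X$
a Lipschitz mapping. For $q\in X$, put $\psi_q=\rho(\Gamma(\cdot),q)^2$.
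By a \emph{probe} for $\Gamma$ we mean a triple $(p,\theta,L)$, where $p\in X$
and $\theta\colon\Omega\to\R^n$ and $L\colon\Omega\to[0,\infty)$ are bounded
and continuous, such that
\[
 \limsup_{\eps\to+0}
 \frac{\rho\bigl(\Gamma(s+\eps\theta(s)),\Gamma(s)\bigr)}{\eps}\leq L(s)
\]
for all $s\in\Omega$. Its \emph{defect} is the function
\[
 D=L^2+\psi_p+\theta\cdot\nabla\psi_p,
\]
defined wherever $\psi_p$ is differentiable. The next lemma says that if
the defect is small, then $g_z(\gamma_{z,q},\gamma_{z,p})$ is almost bounded
below by a linear function of $\theta$. It is an elementary one-sided
substitute for the differentiability theory of Lytchak~\cite{Lytchak}.

\begin{lemma}\label{lem:probe}
 Let $(p,\theta,L)$ be a probe for $\Gamma$ and $q\in X$. If $\psi_p$ and
 $\psi_q$ are differentiable at $s$ and $z=\Gamma(s)$, then $D(s)\geq0$ and
 \[
  g_z(\gamma_{z,q},\gamma_{z,p})\geq
  -\frac12\theta(s)\cdot\nabla\psi_q(s)-\rho(z,q)\sqrt{D(s)}.
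 \]
\end{lemma}

\begin{proof}
 Put $z_\eps=\Gamma(s+\eps\theta(s))$ and $v_\eps=\eps^{-1}\gamma_{z,z_\eps}$.
 Then $\limsup_\eps\abs{v_\eps}\leq L(s)$, and Lemma~\ref{lem:g}~(i) implies
 that
 \[
  \liminf_{\eps\to+0}2g_z(v_\eps,\gamma_{z,a})\geq
  -\theta(s)\cdot\nabla\psi_a(s)
 \]
 for $a=p,q$. The case $a=p$ gives
 $\limsup_\eps d_z(v_\eps,\gamma_{z,p})^2\leq D(s)$. The conclusion follows
 from the case $a=q$ and Lemma~\ref{lem:g}~(iv).
\end{proof}

In what follows, a \emph{square} is an open square with rational vertices whose
closure lies in $(0,\infty)^2$, and $e_1,e_2$ is the standard basis of $\R^2$.

\begin{lemma}\label{lem:surface}
 Let $p_0,p_1,p_2\in X$ and let $R$ be a square. For small $h>0$ and $r\in R$,
 put $\Gamma_h(r)=b(t^h(r);p_0,p_1,p_2)$, $L_i(r)=\rho(\Gamma_h(r),p_i)$, and
 \[
  \theta_0(r)=-r,\qquad\theta_1(r)=h^{-1}e_1-r,\qquad\theta_2(r)=h^{-1}e_2-r.
 \]
 Then $\sum_it_i^h(r)\theta_i(r)=0$, each $(p_i,\theta_i,L_i)$ is a probe for
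 $\Gamma_h$, and the defects $D_i$ of these probes satisfy
 \[
  \lim_{h\to+0}\int_R\bigl(h^{-2}D_0+D_1+D_2\bigr)\,dr=0.
 \]
\end{lemma}

\begin{proof}
 The first assertion is immediate. Since
 $t^h(r+\eps\theta_i(r))=(1-\eps)t^h(r)+\eps\delta_i$, the second follows from
 Lemma~\ref{lem:speed}~(ii). Put
 \[
  f_0=h^{-2}\rho(\Gamma_h,p_0)^2,\qquad
  f_i=h^{-1}\bigl(\rho(\Gamma_h,p_i)^2-\rho(p_0,p_i)^2\bigr)\quad(i=1,2).
 \]
 Then
 \[
  h^{-2}D_0=2f_0-r\cdot\nabla f_0,\qquad
  D_i=2\rho(\Gamma_h,p_i)^2+(e_i-hr)\cdot\nabla f_i\quad(i=1,2).
 \]
 By Lemma~\ref{lem:bar}, both $\rho(\Gamma_h,p_0)$ and the Lipschitz constant
 of $\Gamma_h$ are $O(h)$. Hence $f_0,f_1,f_2$ are bounded and Lipschitz
 uniformly in $h$. By Lemma~\ref{lem:blowup}, $f_0$ tends to a quadratic form
 in $r$, and for $i=1,2$, $f_i$ tends to a linear function whose $i$-th partial
 derivative is $-2\rho(p_0,p_i)^2$. By~(M1) and Euler's identity,
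 $h^{-2}D_0$, $D_1$, and $D_2$ tend to $0$ weakly$^*$.
\end{proof}

\section{Monotone vector fields and Jensen's inequality}\label{sec:jensen}

In this section, $A$ is a monotone vector field on $X$ whose domain $C$ is
nonempty, closed, and convex. For $y,p\in C$, we define
\[
 \sigma(y,p)=\inf\bigl\{-\eps^{-1}g_u(u^*,\gamma_{u,y}):
 0<\eps\leq1,\ u=(1-\eps)y\oplus\eps p,\ u^*\in Au\bigr\}.
\]
This quantity plays the role of a directional derivative. Since
$\gamma_{y,u}=\eps\gamma_{y,p}$, monotonicity gives
\begin{align}\label{eq:sigma}
 g_y(y^*,\gamma_{y,p})\leq\sigma(y,p)\leq-g_p(p^*,\gamma_{p,y})
\end{align}
for all $y^*\in Ay$ and $p^*\in Ap$. We call $y\in C$ \emph{exceptional} if
there are $n\in\N$, $t\in\Sigma_n$, and $p_0,\dots,p_n\in C$ such that
\[
 y=b(t;p_0,\dots,p_n)\quad\textrm{and}\quad\sum_it_i\sigma(y,p_i)<0.
\]
Our purpose is to show that there are no such points. This is easy when
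the tangent spaces are flat.

\begin{lemma}\label{lem:flat}
 If $X$ is a Hilbert--Hadamard space, then no point of $C$ is exceptional.
\end{lemma}

\begin{proof}
 Let $y=b(t;p_0,\dots,p_n)$. We may regard $\Tb_yX$ as a convex cone in a
 Hilbert space with inner product $g_y$. Lemma~\ref{lem:speed}~(i), applied to
 $v=\sum_it_i\gamma_{y,p_i}$, shows that $v=0$. By~\eqref{eq:sigma},
 $\sum_it_i\sigma(y,p_i)\geq g_y(y^*,v)=0$ for $y^*\in Ay$.
\end{proof}

\begin{lemma}\label{lem:two}
 If $X$ is separable or is a Hilbert--Hadamard space, then
 $\sigma(y,p)+\sigma(p,y)\leq0$ for all $y,p\in C$.
\end{lemma}

\begin{proof}
 It suffices to find $\eps\in(0,1)$ such that $u=(1-\eps)y\oplus\eps p$ satisfies
 \[
  \eps^{-1}g_u(v,\gamma_{u,y})+(1-\eps)^{-1}g_u(v,\gamma_{u,p})=0
 \]
 for all $v\in\Tb_uX$, since we can then take $v\in Au$. In a Hilbert--Hadamard
 space, every $\eps$ has this property. If $X$ has a countable dense subset $Q$,
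 choose $\eps$ at which all the convex functions
 $\eps\mapsto\rho((1-\eps)y\oplus\eps p,q)^2$ with $q\in Q$ are differentiable.
 By Lemma~\ref{lem:g}~(ii), the equality holds for $v=\gamma_{u,q}$, and hence
 for all $v$ by homogeneity and density.
\end{proof}

We next show that each exceptional point gives rise to surfaces of
exceptional points, and that countably many choices of data suffice for this.

\begin{lemma}\label{lem:spread}
 If $X$ is separable, then there is a countable set $P\subset C$ with the
 following property. For each exceptional point $y$, there exist
 $p_1,p_2\in P$, a square $R$, and rational numbers $\eta,h_0>0$ such that,
 for every $h\in(0,h_0)$, we have $t^h(\overline R)\subset\Sigma_2$ and the
 compact set $\{b(t^h(r);y,p_1,p_2):r\in\overline R\}$ has an open
 neighborhood $U$ in $C$ with
 \begin{align}\label{eq:spread}
  t_0\sigma(z,y)+t_1\sigma(z,p_1)+t_2\sigma(z,p_2)\leq-\eta h
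 \end{align}
 for all $z\in U$ and $t\in t^h(\overline R)$. In particular, every point of
 this compact set is exceptional.
\end{lemma}

\begin{proof}
 Let $Q$ be a countable dense subset of $X$. For each $N\in\N$, the set of
 points $\bigl(p,(g_p(p^*,\gamma_{p,q}))_{q\in Q}\bigr)$ with
 $(p,p^*)\in\Gra(A)$ and $\abs{p^*}\leq N$ is a subset of the separable
 metrizable space $X\times\R^Q$. The corresponding functions
 $z\mapsto g_p(p^*,\gamma_{p,z})$ are $N$-Lipschitz. Hence there is a countable
 set $G\subset\Gra(A)$ such that each $(p,p^*)\in\Gra(A)$ admits a sequence
 $(u_k,u_k^*)\in G$ with $u_k\to p$ and
 $g_{u_k}(u_k^*,\gamma_{u_k,z})\to g_p(p^*,\gamma_{p,z})$ for all $z\in X$.
 Let $P$ be the set of base points of the pairs in $G$.

 Let $y$ be exceptional and $y^*\in Ay$. For $v\in\Tb_yX$, put
 \[
  \varphi(v)=\lim_{\delta\to+0}\inf\bigl\{-\alpha g_p(p^*,\gamma_{p,y}):
  \alpha>0,\ (p,p^*)\in\Gra(A),\ d_y(\alpha\gamma_{y,p},v)<\delta\bigr\},
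 \]
 where $\inf\emptyset=\infty$. Replacing $\Gra(A)$ by $G$ does not change
 $\varphi$. The function $\varphi$ is lower semicontinuous and positively
 homogeneous, and
 \begin{align}\label{eq:phi}
  \varphi(v)\geq-\abs{y^*}\abs{v},\qquad
  \varphi(\gamma_{y,p})\leq\sigma(y,p)\quad(p\in C).
 \end{align}

 We claim that $\varphi$ is not subadditive. The argument is a conical form of
 the proof of Jensen's inequality by the law of large numbers
 in~\cite{Sturm}. Write $y=b(t;u_0,\dots,u_n)$ with
 $\sum_it_i\sigma(y,u_i)<0$. Let $V_1,V_2,\dots$ be independent random vectors
 with distribution giving weight $t_i$ to $\gamma_{y,u_i}$, and put $w_1=V_1$ and
 $w_{k+1}=w_k+V_{k+1}$. Since
 \[
  \abs{w_{k+1}}^2=\abs{w_k}^2+2g_y(w_k,V_{k+1})+\abs{V_{k+1}}^2,
 \]
 Lemma~\ref{lem:speed}~(i) gives $\mathbb E\abs{w_k}^2\leq kl^2$, where
 $l=\max_i\rho(y,u_i)$. If $\varphi$ were subadditive, then~\eqref{eq:phi} would
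 imply
 \[
  -\abs{y^*}\,l\sqrt k\leq\mathbb E\,\varphi(w_k)\leq k\sum_it_i\sigma(y,u_i),
 \]
 which is false for large $k$.

 Thus $\varphi(w+w')>\varphi(w)+\varphi(w')$ for some $w,w'$. Approximate $w$ and
 $w'$ as in the definition of $\varphi$. By the continuity of addition and the
 lower semicontinuity of $\varphi$, we find $(p_1,p_1^*),(p_2,p_2^*)\in G$ and
 $\bar r\in(0,\infty)^2$ such that
 \[
  \varphi(v)>\bar r_1c_1+\bar r_2c_2,\quad\textrm{where}\quad
  v=\bar r_1\gamma_{y,p_1}+\bar r_2\gamma_{y,p_2},\quad
  c_i=-g_{p_i}(p_i^*,\gamma_{p_i,y}).
 \]
 Choose a rational $\eta>0$ and an open ball $B$ about $v$ on which
 $\varphi\geq c$, where $c=\bar r_1c_1+\bar r_2c_2+2\eta$. The set
 $U=\{z\in C:h^{-1}\gamma_{y,z}\in B\}$ is open in $C$. For $z\in U$, we have
 $\rho(y,z)=O(h)$, and Lemma~\ref{lem:two}, \eqref{eq:phi},
 and~\eqref{eq:sigma} give
 \[
  \sigma(z,y)\leq-\sigma(y,z)\leq-hc,\qquad
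  \sigma(z,p_i)\leq c_i+\abs{p_i^*}\rho(y,z).
 \]
 Hence, for $t=t^h(r)$, the left side of~\eqref{eq:spread} is at most
 $h(r_1c_1+r_2c_2-c)+O(h^2)$, uniformly for $z\in U$ and $r$ near $\bar r$.
 This proves~\eqref{eq:spread} if $R$ is a small square containing $\bar r$ and
 $h_0$ is small. Finally, Lemmas~\ref{lem:bar} and~\ref{lem:blowup} show that
 $z=b(t^h(r);y,p_1,p_2)$ satisfies
 $d_y(h^{-1}\gamma_{y,z},v)\leq O(\abs{r-\bar r})+o(1)$ as $h\to+0$, with the
 last term independent of $r$. So $z\in U$ for all $r\in\overline R$ and $h<h_0$
 once $R$ and $h_0$ are small enough.
\end{proof}

The following theorem is the central step of the paper.

\begin{theorem}\label{thm:jensen}
 Let $X$ be a separable Hadamard space and $A$ a monotone vector field on $X$
 with nonempty closed convex domain $C$. Then
 \[
  \sum_{i=0}^nt_i\,\sigma\bigl(b(t;p_0,\dots,p_n),p_i\bigr)\geq0
 \]
 for all $n\in\N$, $t\in\Sigma_n$, and $p_0,\dots,p_n\in C$.
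\end{theorem}

\begin{proof}
 Suppose that there is an exceptional point $z_0$, put $\eps_0=1$, and let
 $\{q_l:l\in\N\}$ be dense in $X$. For each $k\geq1$, we shall construct points
 $z_k,p_{k0},p_{k1},p_{k2}\in C$, a nonempty set $\Lambda_k\subset\Sigma_2$, and
 numbers $\eta_k>0$ and $\eps_k\in(0,1/k]$ such that the balls
 $Z_k=\{z\in C:\rho(z,z_k)\leq2\eps_k\}$ satisfy $Z_k\subset Z_{k-1}$ and the
 following.
 \begin{enumerate}
  \item[(a)] $\sum_it_i\sigma(z,p_{ki})\leq-\eta_k$ for all $z\in Z_k$ and
  $t\in\Lambda_k$.
  \item[(b)] For all $z\in Z_k$ and $j,l\in\{1,\dots,k\}$,
  \[
   \sup_{t\in\Lambda_j}\sum_it_ig_z(\gamma_{z,q_l},\gamma_{z,p_{ji}})
   \geq-\frac{2\eta_j}{j}\rho(z,q_l)-\frac1k.
  \]
 \end{enumerate}
 This leads to a contradiction. Indeed, since $C$ is complete, the balls have a
 common point $z$. Letting $k\to\infty$ in~(b) and using homogeneity, density,
 and Lemma~\ref{lem:g}~(iv), we obtain
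 \[
  \sup_{t\in\Lambda_j}\sum_it_ig_z(v,\gamma_{z,p_{ji}})
  \geq-\frac{2\eta_j}{j}\abs{v}
 \]
 for all $v\in\Tb_zX$ and $j\geq1$. If $v\in Az$, then the left side is at most
 $-\eta_j$ by~\eqref{eq:sigma} and~(a), so that $\abs{v}\geq j/2$ for all $j$.
 Thus $Az=\emptyset$, although $z\in C$.

 The construction is by induction. At stage $k$ we also construct a bounded open
 set $\Omega_k\subset\R^{2k+1}$, a Lipschitz mapping
 $\Gamma_k\colon\Omega_k\to C$ with $\rho(\Gamma_k(\cdot),z_k)\leq\eps_k$, and
 probes $(p_{ji},\theta_{ji},L_{ji})$ for $\Gamma_k$, where $1\leq j\leq k$ and
 $i=0,1,2$. With $D_{ji}$ denoting their defects, we put
 \[
  W_k=\sum_{j=1}^k\sum_{i=0}^2\omega_{ji}D_{ji},\qquad
  \omega_{ji}=\Bigl(\frac{j}{\eta_j}\sup_{t\in\Lambda_j}t_i\Bigr)^2,
 \]
 and require the following.
 \begin{enumerate}
  \item[(c)] For each $s\in\Omega_k$ and $j\in\{1,\dots,k\}$, there is
  $t\in\Lambda_j$ such that $\sum_it_i\theta_{ji}(s)=0$.
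  \item[(d)] The set of $s\in\Omega_k$ such that $\Gamma_k(s)$ is exceptional and
  $W_k(s)<1$ is non-null.
 \end{enumerate}
 We start with $\Omega_0=(0,1)$, $\Gamma_0\equiv z_0$, and $W_0=0$. Suppose that
 stage $k-1$ is complete, and write $\Omega,\Gamma,W$ for
 $\Omega_{k-1},\Gamma_{k-1},W_{k-1}$.

 \emph{Step 1: a uniform choice of data.}
 A countable union of null sets is null. By~(d), there are therefore a non-null set
 $K\subset\Omega$, a number $\delta>0$, and fixed $p_1,p_2,R,\eta,h_0$ such that,
 for each $s\in K$, we have $W(s)<1-2\delta$ and the conclusion of
 Lemma~\ref{lem:spread} holds for $y=\Gamma(s)$ with these data. Put
 \[
  \omega_i^h=\Bigl(\frac{k}{\eta h}\sup_{r\in R}t^h_i(r)\Bigr)^2.
 \]
 Then $\omega_0^h=O(h^{-2})$, while $\omega_1^h$ and $\omega_2^h$ are independent of
 $h$. For $y\in C$, let $E_h(y)$ be the mean over $R$ of $\sum_i\omega_i^hD_i$,
 where the $D_i$ are the defects in Lemma~\ref{lem:surface} with $p_0=y$. That
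 lemma gives $E_h(y)\to0$ as $h\to+0$ for each $y$. Passing to a non-null subset
 of $K$ and decreasing $h_0$, we may assume that
 \begin{align}\label{eq:E}
  E_h(\Gamma(s))<\delta\qquad(s\in K,\ 0<h<h_0).
 \end{align}
 Define $\Gamma^h\colon\Omega\times R\to C$ by
 \[
  \Gamma^h(s,r)=b\bigl(t^h(r);\Gamma(s),p_1,p_2\bigr).
 \]
 Every point of $\Gamma^h(K\times R)$ is exceptional. By Lemma~\ref{lem:bar}, the
 mappings $\Gamma^h$ have a common Lipschitz constant,
 $\Gamma^h(s,r)\to\Gamma(s)$ uniformly as $h\to+0$, and
 \begin{align}\label{eq:nonexp}
  \rho\bigl(\Gamma^h(s,r),\Gamma^h(s',r)\bigr)\leq\rho\bigl(\Gamma(s),\Gamma(s')\bigr).
 \end{align}

 \emph{Step 2: the old probes.}
 By~\eqref{eq:nonexp}, each probe $(p_{ji},\theta_{ji},L_{ji})$ with $j<k$ gives
 the probe $(p_{ji},(\theta_{ji},0),L_{ji})$ for $\Gamma^h$, where $\theta_{ji}$ and
 $L_{ji}$ depend only on $s$. Let $W^h$ be the sum of the defects of these probes
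 with the weights $\omega_{ji}$, and let $\overline W{}^h(s)$ be the mean of
 $W^h(s,\cdot)$ over $R$. By~(M1), $W^h(s,r)$ tends to $W(s)$ weakly$^*$ in
 $L^\infty(\Omega\times R)$. Let $\tilde K$ be a measurable hull of $K$ on which
 $W<1-2\delta$. Since
 \[
  \lim_{h\to+0}\int_{\tilde K}\overline W{}^h\,ds=\int_{\tilde K}W\,ds,
 \]
 we have $\overline W{}^h<1-\delta$ on a measurable non-null subset of $\tilde K$
 for each small $h$. By~(M2), we can fix $h\in(0,h_0)$ such that
 \[
  K'=\{s\in K:\overline W{}^h(s)<1-\delta\}
 \]
 is non-null and $\rho(\Gamma^h(s,r),z_{k-1})<2\eps_{k-1}$ on $\Omega\times R$.

 \emph{Step 3: the new probes.}
 By~(M3), choose $s^*\in K'$ every neighborhood of which meets $K'$ in a non-null
 set. Put
 \[
  p_{k0}=\Gamma(s^*),\quad p_{k1}=p_1,\quad p_{k2}=p_2,\quad
  \Lambda_k=t^h(R),\quad\eta_k=\eta h,
 \]
 so that $\omega_{ki}=\omega_i^h$. Let $U$ be the open set given by
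 Lemma~\ref{lem:spread} for $y=p_{k0}$. With $\theta_i$ as in
 Lemma~\ref{lem:surface}, put $\theta_{ki}(s,r)=(0,\theta_i(r))$ and
 \[
  L_{k0}(s,r)=\rho\bigl(\Gamma^h(s,r),\Gamma(s)\bigr),\qquad
  L_{ki}(s,r)=\rho\bigl(\Gamma^h(s,r),p_i\bigr)\quad(i=1,2).
 \]
 Lemma~\ref{lem:surface}, applied with $p_0=\Gamma(s)$ for each $s$, shows that
 the triples $(p_{ki},\theta_{ki},L_{ki})$ are probes for $\Gamma^h$; note that the
 inequality defining a probe does not involve its first entry. It also shows
 that~(c) holds on $\Omega\times R$ for $j=k$. For $j<k$, (c) is inherited.

 The defects $D_{ki}$ involve derivatives in $r$ only. Hence the mean of
 $\sum_i\omega_{ki}D_{ki}(s,\cdot)$ over $R$ is defined for every $s$, and it is
 continuous in $s$ by~(M1). At $s=s^*$ it equals $E_h(\Gamma(s^*))$.
 By~\eqref{eq:E} and~\eqref{eq:nonexp}, there is a neighborhood $V$ of $s^*$ in
 $\Omega$ such that this mean is less than $\delta$ on $V$ and
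 $\Gamma^h(V\times R)\subset U$. Thus
 $W_k=W^h+\sum_i\omega_{ki}D_{ki}$ has mean less than $1$ over $\{s\}\times R$ for
 almost every $s$ in the non-null set $K'\cap V$. It follows that
 \[
  M=\{(s,r)\in(K'\cap V)\times R:W_k(s,r)<1\}
 \]
 is non-null, because almost all sections of a null set are null.

 \emph{Step 4: localization.}
 By~(M1) and~(M3), choose $\xi\in M$ such that every neighborhood of $\xi$ meets
 $M$ in a non-null set, and all the functions $\rho(\Gamma^h,q_l)^2$ and
 $\rho(\Gamma^h,p_{ji})^2$ are differentiable at $\xi$. Put $z_k=\Gamma^h(\xi)$.
 For $j\leq k$, take $t\in\Lambda_j$ with $\sum_it_i\theta_{ji}(\xi)=0$. The
 defects at $\xi$ are nonnegative and $W_k(\xi)<1$, so that
 \[
  \sum_it_i\sqrt{D_{ji}(\xi)}
  \leq\frac{\eta_j}{j}\sum_i\sqrt{\omega_{ji}D_{ji}(\xi)}
  \leq\frac{\sqrt3\,\eta_j}{j}.
 \]
 Sum the inequalities of Lemma~\ref{lem:probe} with the weights $t_i$. The gradient
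 terms cancel, and we obtain
 \[
  \sum_it_ig_{z_k}(\gamma_{z_k,q_l},\gamma_{z_k,p_{ji}})
  \geq-\frac{2\eta_j}{j}\rho(z_k,q_l)
 \]
 for all $l$. By Lemma~\ref{lem:g}~(iii), the finitely many inequalities in~(b) hold
 near $z_k$. Choose $\eps_k\in(0,1/k]$ so small that they hold on $Z_k$ and
 $Z_k\subset Z_{k-1}\cap U$. Then~(a) follows from~\eqref{eq:spread}. Let
 $\Gamma_k$ be the restriction of $\Gamma^h$ to an open neighborhood $\Omega_k$ of
 $\xi$ on which $\rho(\Gamma^h,z_k)\leq\eps_k$, and restrict the probes likewise.
 Since $M\cap\Omega_k$ is non-null, (d) holds. The induction is complete.
\end{proof}

\section{The surjectivity condition}\label{sec:main}

In this section, we construct resolvents. As in~\cite[Theorem~4.10]{Chai},
we begin with a finite intersection property. Our sets, however, need be neither
compact nor convex. We compensate for this by testing against all strict
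contractions of the domain, and not only against its points.

\begin{theorem}\label{thm:main}
 Let $X$ be a separable Hadamard space or a Hilbert--Hadamard space, and $A$ a
 monotone vector field on $X$ whose domain $C$ is nonempty, closed, and convex.
 Then the following hold.
 \begin{enumerate}
  \item[(i)] For each $x\in X$ and $\lambda>0$, there is a unique $y\in C$ such
  that $(y,\lambda^{-1}\gamma_{y,x})$ is monotonically related to $A$;
  \item[(ii)] $A$ satisfies the surjectivity condition if and only if it is maximal.
 \end{enumerate}
\end{theorem}

\begin{proof}
 We begin with~(i). Fix $x$ and $\lambda$, and put
 \[
  F(y,p)=\lambda\sigma(y,p)-g_y(\gamma_{y,x},\gamma_{y,p})\qquad(y,p\in C).
 \]
 By the definition of $\sigma$, the pair $(y,\lambda^{-1}\gamma_{y,x})$ is
 monotonically related to $A$ if and only if $F(y,p)\geq0$ for all $p\in C$.
 Lemma~\ref{lem:two} and~\eqref{eq:strong} give
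 \begin{align}\label{eq:F1}
  F(y,p)+F(p,y)\leq-\rho(y,p)^2,
 \end{align}
 which proves uniqueness. By Theorem~\ref{thm:jensen} or Lemma~\ref{lem:flat},
 together with Lemma~\ref{lem:speed}~(i), we have
 \begin{align}\label{eq:F2}
  \sum_it_iF\bigl(b(t;p_0,\dots,p_n),p_i\bigr)\geq0.
 \end{align}
 Let $m(y)$ be the least $m\geq0$ such that $F(y,p)\geq-m\rho(y,p)$ for all
 $p\in C$. It is finite by~\eqref{eq:sigma}. We must find $y$ with $m(y)=0$.

 We first note that if $0<\mu<m(y)$, then there is $u\in C\setminus\{y\}$ such that
 \begin{align}\label{eq:F3}
  F(z,u)<-\mu\rho(y,u)\quad\textrm{for all $z\in C$ near $y$.}
 \end{align}
 Indeed, $F(y,p)<-\mu\rho(y,p)$ for some $p\neq y$. By the definition of $\sigma$,
 there are $u\in[y,p]\setminus\{y\}$ and $u^*\in Au$ such that
 \[
  -\lambda g_u(u^*,\gamma_{u,z})-g_z(\gamma_{z,x},\gamma_{z,u})<-\mu\rho(y,u)
 \]
 for $z=y$. The left side is upper semicontinuous in $z$ and is at least $F(z,u)$.

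 For a mapping $S\colon C\to C$ with Lipschitz constant less than $1$, let $C_S$ be
 the closure of $\{z\in C:F(z,Sz)\geq0\}$. If $S$ is constant with value $p$, we
 write $C_p$. By~\eqref{eq:F1},
 \begin{align}\label{eq:ball}
  C_p\subset\{z\in C:\rho(z,p)\leq m(p)\}.
 \end{align}
 The sets $C_S$ have the finite intersection property. To see this, let
 $S_0,\dots,S_n$ be such mappings. By Lemma~\ref{lem:bar} and the contraction
 principle, the mapping $z\mapsto b(t;S_0z,\dots,S_nz)$ has a unique fixed point
 $z(t)\in C$, which depends continuously on $t\in\Sigma_n$. By~\eqref{eq:F2},
 $z(t)\in C_{S_i}$ for some $i$ with $t_i>0$. Lemma~\ref{lem:KKM} then gives a
 point of $\bigcap_iC_{S_i}$.

 Consequently, there is an ultrafilter $\mathcal U$ on $C$ containing all the sets
 $C_S$. By~\eqref{eq:ball}, it contains a bounded set $B$. Equip the set of bounded
 mappings $f\colon B\to C$ with the pseudometric
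 $\rho(f,f')=\lim_{\mathcal U}\rho(f(z),f'(z))$, and let $\hat C$ be the completion
 of the associated metric space. Pointwise midpoints are midpoints, and the
 $\CAT(0)$ midpoint inequality passes to the limit. Hence $\hat C$ is an Hadamard
 space. The constant mappings form a closed convex subset, which we identify with
 $C$. Let $\zeta\in\hat C$ be the class of the mapping $z\mapsto z$, let $y$ be the
 point of $C$ nearest to $\zeta$, and put $l=\rho(y,\zeta)$.

 Suppose that $m=m(y)>0$. Let $\mu\in(0,m)$, choose $u$ as in~\eqref{eq:F3}, and put
 \[
  r=\Bigl(\frac1{\rho(y,u)},\frac1m\Bigr),\qquad
  S_hz=b\bigl(t^h(r);y,u,z\bigr)\quad(z\in C).
 \]
 For small $h>0$, the mapping $S_h$ has Lipschitz constant at most $h/m<1$.
 Suppose that $\rho(y,z)\leq2m$ and $F(z,S_hz)\geq0$, and put $w=S_hz$. Then
 $\rho(y,w)\leq3h$. If $h$ is small, independently of $z$,
 then~\eqref{eq:F1} and~\eqref{eq:F3} give
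 \[
  F(w,y)\leq m\rho(y,w),\qquad F(w,u)\leq-\mu\rho(y,u),\qquad
  F(w,z)\leq-\rho(w,z)^2.
 \]
 Inserting these bounds into~\eqref{eq:F2}, we obtain
 \begin{align}\label{eq:key}
  \mu+\frac1m\rho(S_hz,z)^2\leq\frac mh\rho(y,S_hz).
 \end{align}
 By continuity and~\eqref{eq:ball}, this holds for all $z$ in the set
 $C_{S_h}\cap C_y$, which belongs to $\mathcal U$.

 The class $w_h\in\hat C$ of $S_h$ is the barycenter $b(t^h(r);y,u,\zeta)$, since the
 minimizing property passes to the limit. As $y$ is nearest to $\zeta$,
 Lemma~\ref{lem:g}~(ii) gives $g_y(\gamma_{y,u},\gamma_{y,\zeta})\leq0$ in $\hat C$.
 Applying Lemma~\ref{lem:blowup} in $\hat C$, we get
 \[
  \lim_{h\to+0}\frac{\rho(y,w_h)}{h}\leq\sqrt{1+\frac{l^2}{m^2}}
  \leq1+\frac{l^2}{2m^2}.
 \]
 Taking the limit in~\eqref{eq:key} along $\mathcal U$ and then letting $h\to+0$,
 we conclude that
 \[
  \mu+\frac{l^2}{m}\leq m+\frac{l^2}{2m}.
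 \]
 Since $\mu\in(0,m)$ is arbitrary, $l=0$. Thus $\mathcal U$ converges to $y$, and $y$
 belongs to the closed set $C_u$ for every $u\in C$. This
 contradicts~\eqref{eq:F3}. Hence $m(y)=0$, and~(i) is proved.

 We turn to~(ii). If $A$ is maximal, then the pair in~(i) belongs to $\Gra(A)$, so
 the surjectivity condition holds. The converse is the argument of~\cite{CKK}. Let
 $(z,z^*)$ be monotonically related to $A$, where $z^*\in T_zX$, and write
 $z^*=\lambda^{-1}\gamma_{z,x}$. If $\lambda^{-1}\gamma_{y,x}\in Ay$,
 then~\eqref{eq:strong} gives $y=z$, and hence $z^*\in Az$.
\end{proof}

Taking $C=X$ answers~\cite[Question~4.2]{Pischke} affirmatively for separable
spaces. It also removes both properness and the convexity of half-spaces
from~\cite[Theorem~4.10]{Chai}. In view of Theorem~\ref{thm:main}, the conclusions
of~\cite[Theorems~5.1 and~6.5]{CK} now hold under maximality.

\begin{corollary}\label{cor:PPA}
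 Let $X$ and $A$ be as in Theorem~\ref{thm:main}, with $A$ maximal. Let
 $x_1,v\in X$, and let $\{\lambda_n\}$ be a sequence of positive numbers. Then every
 resolvent $J_\lambda$ is defined on all of $X$, and the following hold.
 \begin{enumerate}
  \item[(i)] Let $x_{n+1}=J_{\lambda_n}x_n$. If $\sum_n\lambda_n=\infty$, then
  $\{x_n\}$ is bounded exactly when $\Zer(A)\neq\emptyset$. If
  $\sum_n\lambda_n^2=\infty$ and $\Zer(A)\neq\emptyset$, then $\{x_n\}$ is
  $\Delta$-convergent to a zero of $A$.
  \item[(ii)] Let $x_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_n}x_n$, where
  $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and
  $\inf_n\lambda_n>0$. If $\Zer(A)\neq\emptyset$, then $\{x_n\}$ converges to the
  zero of $A$ nearest to $v$.
 \end{enumerate}
\end{corollary}

For fields which are not maximal, we obtain an extension theorem and the
solvability of Minty's variational inequality, with no continuity assumption.

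\begin{corollary}
 Let $X$, $A$, and $C$ be as in Theorem~\ref{thm:main}. Then the following hold.
 \begin{enumerate}
  \item[(i)] $A$ has a largest monotone extension with domain $C$, and this extension
  satisfies the surjectivity condition;
  \item[(ii)] if $C$ is bounded, then there is $z\in C$ such that
  $g_p(p^*,\gamma_{p,z})\leq0$ for all $(p,p^*)\in\Gra(A)$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 Let $\Gra(\tilde A)$ consist of all pairs $(y,y^*)$ with $y\in C$ which are
 monotonically related to $A$. Each of them satisfies
 $g_y(y^*,\gamma_{y,p})\leq\sigma(y,p)$ for all $p\in C$, so $\tilde A$ is monotone by
 Lemma~\ref{lem:two}. It contains every monotone extension of $A$ with domain $C$, and
 it satisfies the surjectivity condition by Theorem~\ref{thm:main}~(i). Its resolvents
 take values in $C$. If $C$ is bounded, Corollary~\ref{cor:PPA}~(i) therefore gives a
 zero $z$ of $\tilde A$, which proves~(ii).
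\end{proof}

\section{Counterexamples}

In this section, we show that neither the assumption on the space nor the assumption
on the domain can be omitted from Theorem~\ref{thm:main}.

Let $(Y,d)$ be the Hadamard space obtained by gluing three Euclidean half-planes
$H_i=\{(a,c)_i:a\geq0,\ c\in\R\}$, $i=1,2,3$, along their boundary lines. Put
\[
 p_1=(1,0)_1,\quad p_2=(1,2)_2,\quad p_3=(1,2)_3,\quad q=(2,1)_1,\quad
 p_1^*=\gamma_{p_1,q}.
\]
The midpoint of $p_2$ and $p_3$ is the point $o=(0,2)$ of the common line. For
$j=2,3$, the union $H_1\cup H_j$ is a convex Euclidean plane, in which $p_1^*=(1,1)$,
$p_j-p_1=(-2,2)$, and $o-p_1=(-1,2)$. Therefore
\begin{align}\label{eq:book}
 g_{p_1}(p_1^*,\gamma_{p_1,p_2})=g_{p_1}(p_1^*,\gamma_{p_1,p_3})=0,\qquad
 g_{p_1}(p_1^*,\gamma_{p_1,o})=1.
\end{align}
For $E\subset Y$, attach a ray to each point of $E$. That is, let
$X_E=(Y\times\{0\})\cup(E\times[0,\infty))$ with the metric
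\[
 \rho\bigl((y,s),(y',s')\bigr)=
 \begin{cases}
  \abs{s-s'}&(y=y');\\
  s+d(y,y')+s'&(y\neq y').
 \end{cases}
\]
We identify $Y$ with $Y\times\{0\}$. Every triangle in $X_E$ lies in $X_{E'}$ for a
finite set $E'\subset E$, so $X_E$ is a $\CAT(0)$ space by the gluing
theorem~\cite[Theorem~II.11.1]{BH}. It is complete, since a Cauchy sequence either
approaches $Y$ or eventually stays on one ray.

\begin{theorem}\label{thm:counter}
 For each $E\subset Y$, there is a maximal monotone vector field $B$ on $X_E$ with
 $E\times[0,\infty)\subset\D(B)$ which does not satisfy the surjectivity condition.
 In particular, maximality does not imply the surjectivity condition in any of the
 following cases.
 \begin{enumerate}
  \item[(i)] The domain is the whole Hadamard space;
  \item[(ii)] the space is separable and the domain contains a dense open set;
  \item[(iii)] the space is proper and geodesically complete.
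 \end{enumerate}
\end{theorem}

\begin{proof}
 Put $Ap_1=\{p_1^*\}$, $Ap_2=\{0_{p_2}\}$, and $Ap_3=\{0_{p_3}\}$. For every other
 point $z=(y,s)$ of $E\times[0,\infty)$, put $Az=\{z^*\}$, where
 $z^*=2\gamma_{z,(y,s+1)}$. Let $A$ be empty elsewhere.

 By~\eqref{eq:book}, the monotonicity inequality holds among $p_1,p_2,p_3$. Any other
 two distinct points of $\D(A)$ can be labeled $z$ and $w$ so that
 $z\notin\{p_1,p_2,p_3\}$ and $w$ does not lie above $z$ on the same ray. Then
 $g_z(z^*,\gamma_{z,w})=-2\rho(z,w)$. Since all values of $A$ have length at most $2$,
 it follows that $A$ is monotone.

 By Zorn's lemma, $A$ has a monotone extension $B$ with no proper monotone extension,
 in either convention for tangent spaces. If $B$ satisfied the surjectivity condition,
 then $\Zer(B)$ would be convex. Since it contains $p_2$ and $p_3$, it would contain
 $o$. Monotonicity would then give $g_{p_1}(p_1^*,\gamma_{p_1,o})\leq0$, contrary
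 to~\eqref{eq:book}.

 For~(i), take $E=Y$. For~(ii), take a countable dense set $E$, so that $X_E$ is
 separable and $E\times(0,\infty)$ is open and dense. For~(iii), take $E=\emptyset$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH}
M.~R. Bridson and A.~Haefliger,
\emph{Metric spaces of non-positive curvature},
Grundlehren Math. Wiss., vol.~319, Springer, Berlin, 1999.

\bibitem{Chai}
P.~Chaipunya,
\emph{On an open question about the equivalence of monotone maximality and
surjectivity condition in $\CAT(0)$ spaces: Negative and partially positive answers},
arXiv:2610.25080 (2026).

\bibitem{CK}
P.~Chaipunya and F.~Kohsaka,
\emph{The proximal point method and its two variants for monotone vector fields in
Hadamard spaces}, arXiv:2605.01354 (2026).

\bibitem{CKK}
P.~Chaipunya, F.~Kohsaka, and P.~Kumam,
\emph{Monotone vector fields and generation of nonexpansive semigroups in complete
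$\CAT(0)$ spaces}, Numer. Funct. Anal. Optim. \textbf{42} (2021), 989--1018.

\bibitem{GWY}
S.~Gong, J.~Wu, and G.~Yu,
\emph{The Novikov conjecture, the group of volume preserving diffeomorphisms and
Hilbert--Hadamard spaces}, Geom. Funct. Anal. \textbf{31} (2021), 206--267.

\bibitem{Jost}
J.~Jost,
\emph{Convex functionals and generalized harmonic maps into spaces of nonpositive
curvature}, Comment. Math. Helv. \textbf{70} (1995), 659--673.

\bibitem{Kleiner}
B.~Kleiner,
\emph{The local structure of length spaces with curvature bounded above},
Math. Z. \textbf{231} (1999), 409--456.

\bibitem{KKM}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz,
\emph{Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe},
Fund. Math. \textbf{14} (1929), 132--137.

\bibitem{LLM}
C.~Li, G.~L\'opez, and V.~Mart\'{\i}n-M\'arquez,
\emph{Monotone vector fields and the proximal point algorithm on Hadamard manifolds},
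J. Lond. Math. Soc. (2) \textbf{79} (2009), 663--683.

\bibitem{LLMW}
C.~Li, G.~L\'opez, V.~Mart\'{\i}n-M\'arquez, and J.-H. Wang,
\emph{Resolvents of set-valued monotone vector fields in Hadamard manifolds},
Set-Valued Var. Anal. \textbf{19} (2011), 361--383.

\bibitem{Lytchak}
A.~Lytchak,
\emph{Differentiation in metric spaces},
St. Petersburg Math. J. \textbf{16} (2005), 1017--1041.

\bibitem{Mayer}
U.~F. Mayer,
\emph{Gradient flows on nonpositively curved metric spaces and harmonic maps},
Comm. Anal. Geom. \textbf{6} (1998), 199--253.

\bibitem{Minty}
G.~J. Minty,
\emph{Monotone (nonlinear) operators in Hilbert space},
Duke Math. J. \textbf{29} (1962), 341--346.

\bibitem{Pischke}
N.~Pischke,
\emph{Strong laws, random monotone vector fields and gradient flows on metric spaces
of nonpositive curvature}, arXiv:2609.16439 (2026).

\bibitem{Rock}
R.~T. Rockafellar,
\emph{Monotone operators and the proximal point algorithm},
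SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\bibitem{Sturm}
K.-T. Sturm,
\emph{Probability measures on metric spaces of nonpositive curvature},
Contemp. Math., vol.~338, Amer. Math. Soc., Providence, RI, 2003, pp.~357--390.

\end{thebibliography}
\end{document}
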